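# Variable-rate capacities of compound channels with entanglement assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entanglement-assisted communication when the sender does not know which of $K$ memoryless channels is in use, and the number of bits decoded may depend on the channel. We determine the capacity region for any two finite-dimensional quantum channels and for finite degraded families. The formulas are single-letter, with auxiliary quantum systems of unbounded dimension. We then show that, unlike the worst-case capacity, this region departs sharply from the classical theory. There are degraded families of classical channels, with very large alphabets, on which one entanglement-assisted code nearly attains the capacity of every member, while unassisted codes barely improve on time sharing. Entanglement thus multiplies the expected capacity by nearly $K$, the largest possible factor. Finally, the entanglement-assisted expected capacity is uncomputable for two classical channels. When $K$ is part of the input, it cannot be approximated within any constant factor.

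## I. Introduction

A sender who knows only that a classical channel belongs to a set $\{W_j\}$ can guarantee the rate $\max_P\min_j I(X:Y_j)$ [1]. A code of this rate wastes whatever the better channels have to offer. Cover [2] therefore proposed to send the message in layers, so that a better channel delivers more of it. The resulting trade-off is known for degraded families [3], [4] and for any two channels [5]. It underlies the broadcast approach to slow fading [6] and the notion of expected capacity [7].

For quantum channels $\{\mathcal N_j\}$ with free entanglement, Berta, Gharibyan and Walter [8] showed that the best guaranteed rate is

$$\max_\rho\ \min_j\ I(A':B)_{\mathcal N_j(\rho)} \tag{1}$$

bits per use (see also [9]). They also treated informed users and feedback, found the classical pattern in each case, and took this as evidence that entanglement assistance gives the most tractable quantum version of classical information theory. For classical channels, (1) is the unassisted compound capacity. Entanglement is then useless, as it is for a known channel [10].

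Formula (1) gives one point on the boundary of the set of rates that a single code can deliver on the different channels. In this paper we study the whole set. For two channels, and for degraded families, we prove formulas of the classical shape. Their content is very different, even when every channel is classical. On suitably constructed families, entanglement removes almost the entire cost of not knowing the channel, although that cost is as large as possible without it. Moreover, no algorithm can estimate the benefit of entanglement within a constant factor.

*Prior work.* Entanglement-assisted broadcast channels were studied in [11]. There each receiver holds its own share of entanglement, whereas our one receiver holds the same share whichever channel occurs. Layered coding against uncertainty in the assistance itself appears in [12]. On classical channels, entanglement is known to help with zero-error coding [13], [14], with several senders [15], [16], and when the sender observes a channel state [17]. Our setting has one sender, vanishing error and no state information at the sender.

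*Techniques.* The coding theorem combines convex splitting [18] and position-based decoding [19] with the converse arguments of [4], [5]. For the other results we stack classical channels so that the input to one selects the questions in nonlocal games played on the next. To reach the factor $K$, we correlate many questions so that together they reveal few bits about the input. We then show that this correlation is of almost no use to a classical code. Uncomputability rests on $\mathrm{MIP}^*=\mathrm{RE}$ [20].

## II. Overview of results

Let $\Pi=\{\mathcal N_j\}_{j=1}^K$ consist of finite-dimensional channels from $A$ to $B_j$. We call $\Pi$ *degraded* if $\mathcal N_{j+1}=\mathcal D_j\circ\mathcal N_j$ for some channels $\mathcal D_j$.

*a) Variable-rate codes.* The users share an arbitrary finite-dimensional state. The sender encodes a uniformly random bit string into $A^n$ without knowing $j$. If the channel is $\mathcal N_j^{\otimes n}$, the receiver must recover the first $\lfloor nR_j\rfloor$ bits. We let the decoder depend on $j$, since $o(n)$ test inputs distinguish finitely many different channels.

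The vector $R=(R_1,\dots,R_K)$ is achievable if all $K$ error probabilities can be made to vanish as $n\to\infty$. Let $\mathcal R_E(\Pi)$ be the closure of the achievable vectors, and let $\mathcal R(\Pi)$ be the corresponding set with shared randomness only. For a prior $w$ on the channels, the *expected capacities* are

$$C_E^{\rm ex}(\Pi,w)=\max_{R\in\mathcal R_E(\Pi)}\sum_j w_jR_j,\qquad C^{\rm ex}(\Pi,w)=\max_{R\in\mathcal R(\Pi)}\sum_j w_jR_j .$$

By teleportation and superdense coding, the assisted rates for qubits are half those for bits.

**Theorem 1.** *The auxiliary systems below range over all finite dimensions.*

*(a) For any two channels, the part of $\mathcal R_E(\Pi)$ with $R_1\ge R_2$ is the closure of the set of pairs $R_1\ge R_2\ge0$ such that, for some state $\psi_{UVA}$,*

$$R_2\le \min_{j}I(U:B_j),\qquad R_1\le \min_j I(U:B_j)+I(V:B_1|U).$$

*The other part follows by exchanging the channels.*

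*(b) For a degraded family, $\mathcal R_E(\Pi)$ is the closure of the set of $R\ge0$ such that, for some state $\psi_{U_1\dots U_KA}$,*

$$R_j\le\sum_{i\ge j}I(U_i:B_i|U_{>i})\quad\text{for all } j. \tag{2}$$

*b) Entanglement in place of channel knowledge.* Suppose that the channels are classical, with capacities $C_j>0$. An informed sender attains $R_j=C_j$ for all $j$, and entanglement cannot improve on this [10]. An uninformed sender can always attain $\sum_jR_j/C_j=1$ by time sharing. Our first main result is that entanglement can close the entire gap.

**Theorem 2.** *For every $K\ge2$ and $\delta\in(0,1)$ there is a degraded family $\Pi$ of $K$ classical channels, with finite alphabets and capacities $C_j>0$, such that:*

1. *A code of block length one, using EPR pairs and Pauli measurements, delivers at least $(1-\delta)C_j$ bits without error on channel $j$, for every $j$.*
2. *Every $R\in\mathcal R(\Pi)$ satisfies $\sum_jR_j/C_j\le1+\delta$.*

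*In particular, $C_E^{\rm ex}/C^{\rm ex}\ge K(1-\delta)/(1+\delta)$ for $w_j\propto1/C_j$.*

The factor $K$ is optimal for classical channels, because $C_E^{\rm ex}\le\sum_jw_jC_j$ and $C^{\rm ex}\ge\max_jw_jC_j$. Our alphabet sizes are towers of exponentials whose height grows with $K$.

*c) Uncomputability.* Formula (1) is a concave maximization. The unassisted expected capacity of a degraded classical family is also a finite-dimensional optimization [4]. Our second main result rules out anything comparable for $C_E^{\rm ex}$.

**Theorem 3.** *Consider degraded families of classical channels with rational transition probabilities, together with rational priors.*

*(a) For every constant $\alpha\ge1$, no algorithm approximates $C_E^{\rm ex}(\Pi,w)$ within a factor $\alpha$. Here $K$ is part of the input.*

*(b) For $K=2$, no algorithm computes $C_E^{\rm ex}(\Pi,w)$ to an additive accuracy given as part of the input.*

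*d) Application.* Beigi and Gohari [21, Problem 3] asked for a bound on the dimension of the quantum system $U$ in

$$\sup_{U-X-YZ}\ I(U:Y)-I(U:Z), \tag{3}$$

where $XYZ$ are given classical random variables.

**Corollary 4.** *No computable function of the alphabet sizes and of $\eta$ bounds the dimension needed to come within $\eta$ of (3).*

*e) Related work.* It was shown in [21] that a quantum $U$ can give a strictly larger value in (3) than any classical one. Yao and Jafar [22] obtained a factor $K$ on classical broadcast channels using general non-signaling boxes. Our stack resembles theirs in that each layer treats the earlier inputs as a state known to the sender. Our one-shot codes use a shared measurement outcome as a pad, as in [17]. Building channels from Kochen–Specker sets and nonlocal games goes back to [13]–[15].

## III. Notation

### A. Entropies

Logarithms are binary, and $U_{>j}$ stands for $U_{j+1}\dots U_K$. Let $\rho_{XU}$ be classical on $X$, and let a classical channel $W$ produce $Y$ from $X$ with fresh noise. Then

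$$I(X:Y|U)=H(Y|U)-H(Y|X).$$

This quantity lies between $0$ and the capacity $C(W)$. Processing $U$ can only increase it. Adjoining to $U$ an $\ell$-bit variable that is generated independently of the channel noise lowers it by at most $\ell$.

We write $p_g(b|U)$ for the optimal probability of guessing a classical variable $b$ from $U$, also for subnormalized states. For normalized states, $H(b|U)\ge-\log p_g(b|U)$. Adjoining a variable with $D$ values multiplies $p_g$ by at most $D$. The leftover hash lemma [23], [24] states that an independent two-universal hash function $h$ with $D$ values satisfies

$$\|\rho_{h(b)\,h\,U}-\tau\otimes\rho_{hU}\|_1\le\sqrt{D\,p_g(b|U)}, \tag{4}$$

where $\tau$ is the uniform state. We also use that $H(Y|U)$ is continuous in trace distance, with an explicit modulus that is independent of the dimension of $U$ [25].

### B. Coding tools

Fix a state $\rho_{PQ}$ and $\eta>0$. Consider one register $P^n$ and $T$ registers isomorphic to $Q^n$. Let $\omega_t$ be the state in which $P^n$ and register $t$ are in $\rho_{PQ}^{\otimes n}$, while each other register is independently in $\rho_Q^{\otimes n}$. As $n\to\infty$, the following hold.

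- *Convex splitting* [18], [26]. If $T\ge2^{n(I(P:Q)+\eta)}$, the trace distance between $\frac1T\sum_t\omega_t$ and the product of its marginals vanishes.
- *Position-based decoding* [19]. If $T\le2^{n(I(P:Q)-\eta)}$, a measurement determines $t$ from $\omega_t$ with vanishing error.

## IV. Capacity regions

### A. Achievability

**Lemma 5.** *For any family $\Pi$ and any state $\psi_{U_1\dots U_KA}$, put $r_j=\min_{i\le j}I(U_j:B_i|U_{>j})$. Then the vector with entries $R_j=\sum_{l\ge j}r_l$ lies in $\mathcal R_E(\Pi)$.*

*Proof.* Going down from $j=K$, merge $U_j$ into $U_{j-1}$ whenever $r_j=0$, or discard it if $j=1$. This lowers none of the $r_l$. We skip the resulting empty layers, so we may assume that $r_j>3\eta>0$.

Split the message into consecutive parts $m_K,\dots,m_1$, with $m_j$ of rate $r_j-3\eta$. Put $T_j=\lceil2^{n(I(U_j:U_{>j})+\eta)}\rceil$. For each $j$, each value of $m_j$ and each $t\le T_j$, the users share a purification of $\psi_{U_j}^{\otimes n}$. The receiver holds the part $U_j^n$.

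For $j=K,\dots,1$ the sender selects one register $(m_j,t_j)$. Suppose that the registers selected so far are in the state $\psi_{U_{>j}}^{\otimes n}$, that all other registers are independent, and that she holds a purification. Apply convex splitting with $P=U_{>j}$ and $Q=U_j$ to the $T_j$ registers belonging to $m_j$. By Uhlmann's theorem, an isometry on her side produces $T_j^{-1/2}\sum_t|t\rangle|\omega_t\rangle$ up to vanishing error, where $|\omega_t\rangle$ purifies $\omega_t$. She measures $t=t_j$, which restores the supposition for the next step.

After the last step she extracts $A^n$ from her purifying system and sends it. Up to vanishing error, $A^n$ and the selected registers are in $\psi^{\otimes n}$, and the other registers are independent.

On channel $i$, the receiver finds $(m_j,t_j)$ for $j=K,\dots,i$ by position-based decoding with $P=U_{>j}B_i$ and $Q=U_j$. The number of candidates has rate

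$$r_j+I(U_j:U_{>j})-2\eta\le I(U_j:U_{>j}B_i)-2\eta .$$

Each step therefore has vanishing error. By gentle measurement it also causes vanishing disturbance. Now let $\eta\to0$. ∎

This gives the direct part of Theorem 1(a), with $U=U_2$ and $V=U_1$. For a degraded family the minimum defining $r_j$ is attained at $i=j$, which gives the direct part of (b).

### B. Converse

Let $F$ be the receiver's share of the entanglement. It is independent of the message. We write $\lesssim$ for inequality up to $o(n)$.

*Proof of the converse in Theorem 1(a).* Denote the outputs of the two channels by $B$ and $B'$, and the environment of the first by $E$. Let $M_2$ be the bits decoded on both channels, and $M_1$ the further bits decoded on the first. Put $G=M_2F$ and $U_k=GB_{<k}B'_{>k}$. This system is well defined, since the two channels are applied to different inputs.

Fano's inequality and the chain rule give

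$$nR_2\lesssim I(G:B'^n)\le\sum_kI(U_k:B'_k),\qquad nR_2\lesssim I(G:B^n)\le\sum_kI(U_k:B_k). \tag{5}$$

By weak monotonicity and strong subadditivity,

$$n(R_1-R_2)\lesssim H(B^n|G)-H(B^n|GM_1)\le H(B^n|G)+\sum_kH(B_k|E_k). \tag{6}$$

Replacing one output at a time gives the identity

$$H(B^n|G)-H(B'^n|G)=\sum_k\big[H(B_k|U_k)-H(B'_k|U_k)\big].$$

Adding (6) to $nR_2\lesssim I(G:B'^n)$ and to $nR_2\lesssim I(G:B^n)$ therefore yields

$$nR_1\lesssim\sum_k\big[I(U_k:B'_k)+H(B_k|U_k)+H(B_k|E_k)\big],$$

$$nR_1\lesssim\sum_k\big[H(B_k)+H(B_k|E_k)\big].$$

Choose $k$ uniformly at random, set $U=(k,U_k)$ and $A=A_k$, and let $V$ purify $UA$. Then $H(B|U)+H(B|E)=I(V:B|U)$. By concavity of entropy and conditional entropy, the last two sums are at most $n[I(U:B')+I(V:B|U)]$ and $n[I(U:B)+I(V:B|U)]$. The sums in (5) are at most $nI(U:B')$ and $nI(U:B)$. ∎

*Proof of the converse in Theorem 1(b).* Decoder $j$ can imitate decoder $j+1$, so assume $R_1\ge\dots\ge R_K\ge R_{K+1}:=0$. Let $G_j$ consist of $F$ and the first $\lfloor nR_j\rfloor$ message bits. Put $S_{j,k}=G_jB_{j,<k}$ for $j\le K$, and let $S_{K+1,k}$ be trivial. Fano's inequality, the chain rule and data processing give

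$$n(R_j-R_{j+1})\lesssim H(B_j^n|G_{j+1})-H(B_j^n|G_j)\le\sum_k\big[H(B_{j,k}|S_{j+1,k})-H(B_{j,k}|S_{j,k})\big].$$

A channel maps $S_{j,k}$ to $S_{j+1,k}$. Its isometric extension embeds $S_{j,k}$ in a pair $U_{j,k}S_{j+1,k}$. Choose $k$ uniformly, take $A=A_k$ and $U_j=U_{j,k}$, and include $k$ in $U_K$. The last sum is then at most $nI(U_j:B_j|U_{>j})$. Summing over the layers proves (2). ∎

*Remark 6.* Suppose that the channels and $F$ are classical, and that each $\mathcal D_j$ discards part of the output. Then we may take $U_{j,k}=S_{j,k}$. Thus $\mathcal R(\Pi)$ obeys the same outer bound with classical auxiliary variables. This is Gallager's converse [4].

## V. Stacking classical channels

Theorems 2 and 3 use the same construction with different building blocks.

Suppose that for every nonempty finite set $\mathcal B$ we are given a classical channel $W_{\mathcal B}$, each of whose inputs $x$ has a *base point* $b(x)\in\mathcal B$. We call this an *$(N,\bar C,\varepsilon,k)$-layer* if the following hold for every $\mathcal B$.

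- **(L1)** $C(W_{\mathcal B})\le\bar C$.
- **(L2)** With shared entanglement, one use of the channel conveys $N$ bits without error, even if the sender must use a prescribed base point that the receiver does not know.
- **(L3)** $I(X:Y|U)\ge(1-\varepsilon)\bar C$ whenever $U$ is classical and $p_g(b(X)|U)\le2^{-k}$.

The layer is *quantum-proof* if (L3) also holds for quantum $U$. It is essential that the parameters do not depend on $\mathcal B$. By [10], we have $N\le\bar C$.

### A. Splitting the side information

We first divide an arbitrary state into a part where a short hint determines the base point and a part where the base point is hard to guess.

**Lemma 7.** *For $\varepsilon\in(0,1)$ and $k\ge0$, put $T_0=\lceil2^k/\varepsilon\rceil$, $u=\lceil\log(T_0/\varepsilon)\rceil$ and $\ell(\varepsilon,k)=T_0u+1$. Let $\rho_{XU}$ be classical on $X$, and let $b=b(X)$. There are $q\in[0,1]$ and a state $\sigma_{XU'}$ with $q\,p_g(b|U')_\sigma\le\varepsilon2^{-k}$ such that*

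$$I(X:Y|U)_\rho\le\ell(\varepsilon,k)+(q+\varepsilon)\,C(W) \tag{7}$$

*for every classical channel $W$ that depends on $X$ only through $b$, and*

$$I(X:Y|U)_\rho\ge q\,I(X:Y|U')_\sigma-1 \tag{8}$$

*for every classical channel on $X$. If $U$ is classical, so is $U'$.*

*Proof.* We maintain a subnormalized residual state, initially $\rho$. As long as its probability of guessing $b$ exceeds $\varepsilon2^{-k}$, we carry out the following round.

1. Apply an optimal guessing measurement coherently, writing the guess $\hat b$ into a new register.
2. Adjoin a fresh uniformly random function $h:\mathcal B\to\{0,1\}^u$ and the value $h(b)$.
3. Measure only whether $h(\hat b)=h(b)$. If so, accept. The rejecting branch, with all its registers, is the new residual state.

A correct guess is always accepted, so each round removes weight greater than $\varepsilon2^{-k}$. Hence there are at most $T_0$ rounds. Write the final residual state as $q\sigma$, with $\sigma$ normalized. The probability of accepting a wrong guess is at most $T_02^{-u}\le\varepsilon$.

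Let $U^+$ consist of $U$ and all the hash functions and hash values. The procedure acts on $U^+$ alone, and gives a guess with $\Pr(\hat b\ne b)\le q+\varepsilon$. Thus

$$I(X:Y|U)\le T_0u+I(X:Y|U^+)\le T_0u+I(X:Y|\hat b).$$

Conditioning further on whether $\hat b=b$ costs at most one bit. If $W$ depends only on $b$, the event $\hat b=b$ contributes nothing, and its complement contributes at most $(q+\varepsilon)C(W)$. This proves (7).

For (8), we have $I(X:Y|U)\ge I(X:Y|U^+)$. Run the procedure as an isometry on $U^+$, which preserves this quantity. Then apply the two-outcome pinching that asks whether every round rejected. This raises the joint entropy with $Y$ by at most one bit and does not lower the entropy of the side information. So it raises the conditional mutual information by at most one bit. After the pinching, the rejecting block contributes $qI(X:Y|U')_\sigma$, and the other block contributes a nonnegative amount.

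For classical $U$, deterministic guesses are optimal and all registers remain classical. ∎

### B. The stack

**Proposition 8.** *Fix $\varepsilon\in(0,1)$ and $K\ge2$. For $j=2,\dots,K$ take an $(N_j,\bar C_j,\varepsilon,k_j)$-layer, and take an integer $N_1=\bar C_1$. Assume that $\varepsilon\bar C_K\ge1$ and*

$$\varepsilon\bar C_j\ge\ell(\varepsilon,k_{j+1})+\sum_{i>j}\bar C_i\qquad(j<K). \tag{9}$$

*Then there is a degraded family $\Pi$ of $K$ classical channels with $N_j\le C_j\le(1+\varepsilon)\bar C_j$ and the following properties.*

1. *With entanglement, one use delivers $\sum_{i\ge j}N_i$ bits without error on channel $j$, for every $j$.*
2. *With the convention $1/\bar C_0=0$, every $R\in\mathcal R(\Pi)$ satisfies*
$$\Lambda(R):=\sum_j\Big(\frac1{\bar C_j}-\frac1{\bar C_{j-1}}\Big)R_j\le1+5(K-1)\varepsilon .$$
3. *If the layers are quantum-proof, the same bound holds on $\mathcal R_E(\Pi)$.*

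If layers with the given $\varepsilon$ exist for all large $N$, the assumptions can be met by choosing $N_K,\dots,N_1$ in this order.

*Proof.* Let $W_1$ be the noiseless channel on $\mathcal X_1=\{0,1\}^{N_1}$. For $j\ge2$, let $W_j$ be the channel of layer $j$ with base set $\mathcal X_{j-1}$, and let $\mathcal X_j$ be its input alphabet. An input $x=x_K$ determines $x_{K-1},\dots,x_1$ by taking base points. Let $Y_j$ be the output of $W_j$ on $x_j$, with independent noise for different $j$.

Channel $j$ of $\Pi$ outputs $Y_{\ge j}=(Y_j,\dots,Y_K)$. The family is degraded, and $C_j\le\sum_{i\ge j}\bar C_i\le(1+\varepsilon)\bar C_j$.

To send the string $m_K\dots m_1$, the sender sets $x_1=m_1$. For $j=2,\dots,K$ she uses (L2), with fresh entanglement, to encode $m_j$ in an input $x_j$ with base point $x_{j-1}$. This proves the first property. It also gives $C_j\ge N_j$, by [10].

For the bounds, put $f_j(U)=I(X:Y_j|U)/\bar C_j\in[0,1]$. We claim that

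$$f_j(U)\le f_{j+1}(U)+4\varepsilon \tag{10}$$

for classical $U$, and for all $U$ if the layers are quantum-proof. Apply Lemma 7 with $b=x_j$ and $k=k_{j+1}$. By (7) and (9), $f_j(U)\le q+2\varepsilon$. If $q<\varepsilon$, the claim follows at once. Otherwise $\sigma$ satisfies the hypothesis of (L3), and (8) gives

$$f_{j+1}(U)\ge q(1-\varepsilon)-1/\bar C_{j+1}\ge q-2\varepsilon .$$

This proves (10).

The coefficients of $\Lambda$ are positive. By Theorem 1(b) and Remark 6, it therefore suffices to bound $\sum_jI_j/\bar C_j$, where

$$I_j=I(U_j:Y_{\ge j}|U_{>j})=I(X:Y_{\ge j}|U_{>j})-I(X:Y_{\ge j}|U_{\ge j}).$$

Here $X$ is the classical symbol that the channel reads from $A$. The outputs $Y_{>j}$ contribute at most $\sum_{i>j}\bar C_i$ to the first term, so

$$I_j/\bar C_j\le f_j(U_{>j})-f_j(U_{\ge j})+\varepsilon ,$$

with the last term absent for $j=K$. Summing and using (10),

$$\sum_j\frac{I_j}{\bar C_j}\le1+\sum_{j<K}\big[f_j(U_{>j})-f_{j+1}(U_{>j})+\varepsilon\big]\le1+5(K-1)\varepsilon .\qquad∎$$

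## VI. Entanglement in place of channel knowledge

For Theorem 2 we need layers with $N$ close to $\bar C$. The output must tell the receiver which $N$ measurements to make, while these instructions carry far fewer than $N$ bits of information about the input.

### A. One-shot code

Let $d\ge8$ be a power of two. Let $\mathcal P$ be the set of the $d^2-1$ nonidentity tensor products of Pauli matrices on $\log d$ qubits. A *context* is a maximal commuting subset of $\mathcal P$, and $\mathcal C$ is the set of contexts. Each context has $d-1$ elements, a fraction $1/(d+1)$ of $\mathcal P$.

An assignment $a:c\to\{\pm1\}$ is *admissible* if $a$ or $-a$ lists the eigenvalues of a joint eigenvector of the context $c$. A context has at most $2d$ admissible assignments. The following quantitative form of Pauli contextuality [27] is proved in the Appendix.

**Lemma 9.** *For $\sigma:\mathcal P\to[-1,1]$ and $c\in\mathcal C$, let*

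$$g(\sigma,c)=\max_{a\ \rm admissible}\ \frac1{d-1}\sum_{v\in c}\sigma(v)a(v)\in[0,1].$$

*For uniformly random $c$, we have $\mathbb E_c\,g(\sigma,c)\le3d^{-1/4}$.*

Fix $\lambda\in(0,1)$ and put $\theta=\lambda/(d+1)$. Given $\mathcal B$, draw independently a uniform $v\in\mathcal P$, a uniform function $L:\mathcal B\to\mathcal C$, and a set $S\subseteq\mathcal B$ that contains each point independently with probability $\lambda$. Put

$$\Omega=\{b\in S:\ v\in L(b)\}. \tag{11}$$

Every point lies in $\Omega$ with probability $\theta$.

A *seed* $\Sigma=(\Omega,Q_1,\dots,Q_N)$ is drawn as follows. First draw $\Omega$ with the law just defined. Then draw the *queries* $Q_t=(L_t,v_t)$ independently from the conditional law of $(L,v)$ given $\Omega$. Let $\nu$ be the law of $\Sigma$. For every $b\in\Omega$ we have $v_t\in L_t(b)$ for all $t$.

An input $x$ of $W_{\mathcal B}$ consists of a base point $b$ and a table. For every $t\le N$ and every function $L:\mathcal B\to\mathcal C$, the table contains an admissible assignment $a_{t,L}$ on $L(b)$. The channel draws $\Sigma$ from $\nu$ conditioned on $b\in\Omega$, and outputs

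$$Y=(\Sigma,Z),\qquad Z_t=a_{t,L_t}(v_t)\quad(t=1,\dots,N).$$

Every output distribution is bounded by $2^N/\theta$ times the product of $\nu$ and the uniform law on $Z$. So (L1) holds with

$$\bar C=N+\log(1/\theta). \tag{12}$$

For (L2), the users share $\log d$ EPR pairs for each $(t,L)$. To send signs $m_1,\dots,m_N$, the sender measures the context $L(b)$ on her half of each system $(t,L)$. She enters the list of outcomes, multiplied by $m_t$, as $a_{t,L}$. The receiver measures the transpose of $v_t$ on his half of system $(t,L_t)$. His outcome equals her outcome for $v_t$, so its product with $Z_t$ is $m_t$.

### B. Converse

**Lemma 10.** *Let $p$ be an input distribution under which every base point has probability at most $p_*$. For every integer $J\ge2$,*

$$I(X:Y)\ge N(1-\lambda)\Big(1-3d^{-1/4}-\sqrt{p_*J\log(2d|\mathcal C|)}\Big)-\frac{2^N\log(J+1)}{\theta J}.$$

*Proof.* Since $Z$ is a function of $X$ and $\Sigma$, we have $I(X:Y)\ge H(Z|\Sigma)$. We bound this entropy by passing from many queries on one input to one query on many inputs.

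*Step 1: from rows to columns.* Draw $\Sigma\sim\nu$. Independently draw i.i.d. inputs $X_1,\dots,X_J$ with law $p$, and call their base points $b_1,\dots,b_J$. Let $D_i$ be the indicator of $b_i\in\Omega$, and put $D=(D_1,\dots,D_J)$. Form a $J\times N$ array $\mathbf Z$. Its row $i$ lists the answers of $X_i$ to the $N$ queries if $D_i=1$, and is blank otherwise.

Given $\Sigma$, the rows are i.i.d. Conditioned on $D_i=1$, which has probability $\theta$, the pair $(X_i,\Sigma)$ has the law it has in the channel. Hence

$$H(\mathbf Z|\Sigma,D)=J\theta\,H(Z|\Sigma).$$

Given the number of rows of each kind, their order is uniform and independent of $\Sigma$. Thus $I(\mathbf Z:\Sigma)\le2^N\log(J+1)$. The vector $D$ is a function of $\mathbf Z$, and also of $(\Omega,X^J)$. It follows that

$$J\theta\,H(Z|\Sigma)\ge H(\mathbf Z|D)-I(\mathbf Z:\Sigma)\ge H(\mathbf Z|\Omega,X^J)-2^N\log(J+1). \tag{13}$$

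Given $(\Omega,X^J)$, the columns are independent. It remains to bound the entropy of one column $\zeta=(\zeta_1,\dots,\zeta_J)$, say column $t$. We generate $\Omega$ and its query from $(v,L,S)$ as in (11).

*Step 2: removing $\Omega$.* Put $\Gamma=(X^J,v,D)$, $\mathcal B'=\mathcal B\setminus\{b_1,\dots,b_J\}$ and $S'=S\cap\mathcal B'$. Condition on a value of $\Gamma$. Then the values $L(b)$ for $b\in\mathcal B'$ are independent, and $S'$ is independent of $(L,\zeta)$. Moreover, $\Omega$ is determined by $S'$ and the restriction $L_{S'}$.

Order $\mathcal B'$. As in the proof of Shearer's inequality,

$$I(\zeta:S'L_{S'})=\mathbb E_{S'}\sum_{b\in S'}I\big(\zeta:L(b)\,\big|\,L_{\{b'\in S':\,b'<b\}}\big)\le\lambda\sum_{b\in\mathcal B'}I\big(\zeta:L(b)\,\big|\,L_{\{b'\in\mathcal B':\,b'<b\}}\big)\le\lambda H(\zeta).$$

The first inequality holds because conditioning on further independent values can only increase each term. Averaging over $\Gamma$, and then using the chain rule and the symmetry of the rows,

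$$H(\zeta|\Omega,X^J)\ge(1-\lambda)H(\zeta|\Gamma)\ge(1-\lambda)J\theta\,H(\zeta_1|\zeta_{>1},\Gamma,D_1=1). \tag{14}$$

*Step 3: contextuality.* From now on condition on $D_1=1$. The inputs are still i.i.d. with law $p$, and $L$ is uniform and independent of $(X^J,S)$. Given all of these, $v$ is uniform in $c=L(b_1)$.

Let $O$ list, for each $i\ge2$, the context $L(b_i)$ and the entire assignment $a_{t,L}$ from the table of $X_i$. Put $T=(X^J,S,O)$. Then $(\zeta_{>1},\Gamma)$ is a function of $(T,v)$, so the last entropy in (14) is at least $H(\zeta_1|T,v)$.

The input $X_1$ is independent of $(O,L,X_{>1})$, and the values of $L$ are independent of one another. Therefore

$$I(T:c)=\sum_bp(b)\,I(O:L(b)|X_{>1})\le p_*\,I(O:L|X_{>1})\le p_*J\log(2d|\mathcal C|)=:\xi .$$

By Pinsker's inequality, $(T,c)$ is within total variation distance $\sqrt\xi$ of a pair in which $c$ is uniform and independent of $T$.

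Put $\sigma_T(v)=\mathbb E[\zeta_1|T,v]$, and set it to zero where it is undefined. We have $\zeta_1=a(v)$ for an admissible assignment $a$ on $c$ that is determined by $(T,L)$. Lemma 9 now gives

$$\mathbb E\,\sigma_T(v)^2=\mathbb E\,\sigma_T(v)a(v)\le\mathbb E\,g(\sigma_T,c)\le3d^{-1/4}+\sqrt\xi .$$

A random sign with mean $s$ has entropy at least $1-s^2$. So $H(\zeta_1|T,v)\ge1-3d^{-1/4}-\sqrt\xi$. Insert this in (14), sum over the $N$ columns, and use (13). ∎

Applied conditionally on side information $U$, Step 1 draws many independent inputs given $U$. This is the step that is unavailable when $U$ is quantum.

*Proof of Theorem 2.* Fix a small $\varepsilon>0$. Take $\lambda=\varepsilon/4$, and take $d$ with $3d^{-1/4}\le\varepsilon/4$. Let $N$ be any integer with $\varepsilon N/2\ge1+\log(1/\theta)$.

For classical $U$, apply Lemma 10 to each value of $U$ and average, using concavity of the square root. Choosing first $J$ and then $k$ large enough, independently of $\mathcal B$, we obtain

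$$I(X:Y|U)\ge(1-\varepsilon/2)N-1\ge(1-\varepsilon)\bar C\qquad\text{whenever }p_g(b|U)\le2^{-k}.$$

Thus we have $(N,\bar C,\varepsilon,k)$-layers for all large $N$, and they satisfy $N\ge(1-\varepsilon)\bar C$.

Apply Proposition 8. Its code delivers at least $N_j\ge\frac{1-\varepsilon}{1+\varepsilon}C_j$ bits on channel $j$. By (9) and $C_j\ge(1-\varepsilon)\bar C_j$, the coefficient of $R_j$ in $\Lambda$ is at least $(1-\varepsilon)^2/C_j$. Hence every $R\in\mathcal R(\Pi)$ satisfies

$$\sum_j\frac{R_j}{C_j}\le\frac{1+5K\varepsilon}{(1-\varepsilon)^2}.$$

Both claims follow for small enough $\varepsilon$. ∎

## VII. Uncomputability

In a *projection game*, questions $(c,v)\in\mathcal C\times\mathcal V$ are drawn from a distribution $\mu$. The first player receives $c$ and answers with $a$ from a nonempty finite set $\mathcal A_c$. The second receives $v$ and answers with $y\in\mathbb F_2^r$. They win if $y=\pi(c,a,v)$, for a given function $\pi$. In this section $\mathcal C$ denotes the first player's question set. The next lemma is a standard consequence of [20] and [28], derived in the Appendix.

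**Lemma 11.** *From a Turing machine and a rational $\beta\in(0,1)$ one can compute a projection game, with $\mu$ rational and $c$ uniform, that has the following properties. If the machine halts, some finite-dimensional entangled strategy wins with certainty. Otherwise every such strategy wins with probability at most $\beta^2$.*

### A. One-shot code

Fix such a game and put $\kappa=I(c:v)_\mu$. Compute a rational $\bar\kappa\in[\kappa,\kappa+\beta]$.

An input of $W_{\mathcal B}$ consists of a base point $b$, bits $m_1,\dots,m_N$, and an answer $a_{t,L}\in\mathcal A_{L(b)}$ for every $t\le N$ and every $L:\mathcal B\to\mathcal C$. Independently for each $t$, the channel draws a uniform function $L$, a uniform $s\in\mathbb F_2^r$, and $v\sim\mu(\cdot|c)$, where $c=L(b)$. It outputs

$$Y_t=(L,s,v,Z),\qquad Z=m_t+s\cdot y,\qquad y=\pi(c,a_{t,L},v).$$

For every input, $c$ is uniform. The law of $Y_t$ therefore has relative entropy $\kappa+1$ with respect to the product law in which $L,s,Z$ are uniform and $v$ has its marginal under $\mu$. So (L1) holds with $\bar C=N(\bar\kappa+1)$.

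If the machine halts, (L2) holds too. The users share one copy of the perfect strategy for each $(t,L)$, and the sender obtains $a_{t,L}$ by playing the question $L(b)$. The receiver plays $v$ on the copy named in $Y_t$. He obtains $y$, and hence $m_t$.

### B. Converse

**Lemma 12.** *One can compute from the game, $\beta$ and $N$ an integer $k$ with the following property. If the machine does not halt, then for every $\mathcal B$ and every quantum $U$ with $p_g(b|U)\le2^{-k}$,*

$$I(X:Y_1\dots Y_N|U)\ge N(\bar\kappa+1-5\beta).$$

*Proof.* By the chain rule, it suffices to show that $I(X:Y_t|UY_{<t})\ge\kappa+1-4\beta$ for each $t$. Write $Y_t=(L,s,v,Z)$ and $\hat U=UY_{<t}L$. Then

$$I(X:Y_t|UY_{<t})=H(v|\hat U)-H(v|c)+H(Z|\hat Uvs). \tag{15}$$

Apart from independent randomness, each earlier output takes at most $2|\mathcal V|$ values. Thus $p_g(b|UY_{<t})\le(2|\mathcal V|)^N2^{-k}$. A uniformly random function is two-universal, so (4) gives

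$$\tfrac12\|\rho_{c\hat U}-\tau\otimes\rho_{\hat U}\|_1\le\eta:=\sqrt{|\mathcal C|\,(2|\mathcal V|)^N\,2^{-k}}. \tag{16}$$

By continuity, the first two terms in (15) together tend to $\kappa$ as $\eta\to0$, at an explicit rate depending only on $|\mathcal V|$.

Next we turn a guess of $y$ into a strategy for the game. The players share a purification of $\rho_{\hat U}$, with the second player holding $\hat U$. On question $c$, the first player applies the Uhlmann isometry toward a purification of the state of $(a_{t,L},\hat U)$ conditioned on $c$. She then measures the answer register. By (16) and the Fuchs–van de Graaf inequalities, the average trace distance from the target state is at most $\sqrt{2\eta}$. The second player guesses $y$ from $\hat U$ and $v$. It follows that

$$p_g(y|\hat Uv)\le\gamma:=\beta^2+\sqrt{2\eta}.$$

Hence $p_g(y|\hat Uvm_t)\le2\gamma$. Applying (4) to the hash $y\mapsto s\cdot y$ shows that $Z$ can be guessed from $\hat Uvsm_t$ with probability at most $\frac12+\sqrt\gamma$. Therefore

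$$H(Z|\hat Uvs)\ge1-\log(1+2\sqrt\gamma)\ge1-3\sqrt\gamma .$$

The resulting lower bound on (15) is explicit and tends to $\kappa+1-3\beta$ as $k\to\infty$. We can thus compute a $k$ for which it exceeds $\kappa+1-4\beta$. ∎

*Proof of Theorem 3.* Take $\beta\le1/50$ and put $\varepsilon=5\beta/(\bar\kappa+1)$. Choose parameters satisfying the assumptions of Proposition 8, with the $k_j$ from Lemma 12, and build the family $\Pi$ as in its proof. Choose the prior

$$w_j=\bar C_K\Big(\frac1{\bar C_j}-\frac1{\bar C_{j-1}}\Big).$$

The family and the prior are rational, and can be computed without knowing whether the machine halts. We have $C_E^{\rm ex}=\bar C_K\max_{R\in\mathcal R_E}\Lambda(R)$.

In the proof of Proposition 8, the code uses only (L2), and the bound on $\Lambda$ uses only (L1) and (L3). If the machine halts, the code attains $\Lambda=\sum_jN_j/\bar C_j$. If it does not, Lemma 12 supplies (L3) for quantum $U$. With $z=(K-1)/(\bar\kappa+1)$ we obtain

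$$\frac{C_E^{\rm ex}}{\bar C_K}\ge1+z\quad\text{if the machine halts},\qquad\frac{C_E^{\rm ex}}{\bar C_K}\le1+25\beta z\quad\text{otherwise}.$$

For (b), take $K=2$. The two cases differ by a known positive amount, so a sufficiently accurate value of $C_E^{\rm ex}$ would decide the halting problem.

For (a), choose $K$ so large that $z\ge1/\beta$. The two cases then differ by a factor of at least $1/(26\beta)$. This exceeds $\alpha^2$ for small $\beta$, so an approximation within a factor $\alpha$ would again decide the halting problem. ∎

*Proof of Corollary 4.* For a degraded pair of classical channels, the best choice of $U_1$ in (2) is a copy of the input $X$. Therefore

$$C_E^{\rm ex}=\sup_{\rho_{XU}}\big[w_1I(X:B_1)+I(U:B_2)-w_1I(U:B_1)\big].$$

If $Z$ is $B_1$ erased with probability $1-w_1$, then $w_1I(U:B_1)=I(U:Z)$. For each law of $X$, the optimization over $U$ is thus an instance of (3). A computable dimension bound would give $C_E^{\rm ex}$, up to $\eta$, as the maximum of an explicit continuous function over states of known dimension. A grid search would then contradict Theorem 3(b). ∎

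## VIII. Conclusion

We have determined the entanglement-assisted variable-rate capacity region for two arbitrary channels and for finite degraded families. The analogy with classical information theory observed in [8] survives in the shape of the formulas, but not in their consequences. On classical channels, entanglement can be worth almost as much as telling the sender which channel is in use, and its worth cannot be computed in general.

Several questions remain. Theorem 1 does not cover three or more channels without a degradation order. Our examples have enormous alphabets, and we do not know how large the gain can be for a given input size. Finally, a version of Lemma 10 for quantum side information and general games might show that, for each fixed $K$, no algorithm improves on the trivial factor-$K$ approximation of the expected capacity.

## Appendix: Proofs of technical lemmas

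*Proof of Lemma 9.* Put $M_c=\sum_{v\in c}\sigma(v)v$. Then $g(\sigma,c)=\|M_c\|/(d-1)$, and $\|M_c\|^4\le\operatorname{tr}M_c^4$. For $v_1,\dots,v_4\in\mathcal P$, consider the term

$$\sigma(v_1)\sigma(v_2)\sigma(v_3)\sigma(v_4)\operatorname{tr}(v_1v_2v_3v_4).$$

It has modulus at most $d$, and vanishes unless $v_4\propto v_1v_2v_3$. Let $\Delta$ be the sum of these terms over all quadruples in which $v_1,v_2,v_3$ commute pairwise.

Contexts correspond to Lagrangian subspaces of $\mathbb F_2^{2\log d}$, of which there are $\prod_{i=1}^{\log d}(2^i+1)$. A commuting triple of binary rank $e$ thus lies in a random context with probability $\pi_e=\prod_{i=0}^{e-1}(2^{-i}d+1)^{-1}$. We have $\pi_3\le8/d^3$ and $\pi_3\le\pi_e$. Each context contains at most $7d^2$ triples of rank less than three. Separating off the excess weight $\pi_e-\pi_3$ of these triples gives

$$\mathbb E_c\operatorname{tr}M_c^4\le\pi_3|\Delta|+7d^3. \tag{17}$$

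Suppose that $v_4\propto v_1v_2v_3$. Then $v_1,v_2,v_3$ commute pairwise exactly when $[v_1,v_3]=[v_2,v_4]=[v_1,v_2]=0$. The last condition can be imposed by replacing $v_1v_2$ with $(v_1v_2+v_2v_1)/2$. Define

$$M=\sum_{v\in\mathcal P}\sigma(v)v,\qquad G=\sum_{[v,v']=0}\sigma(v)\sigma(v')\,v\otimes v',$$

and let $\mathbb S$ be the swap operator. Anticommuting pairs cancel in $M^2$, so

$$2\Delta=\sum_{[v_1,v_3]=[v_2,v_4]=0}\ \prod_{i=1}^4\sigma(v_i)\,\big[\operatorname{tr}(v_1v_2v_3v_4)+\operatorname{tr}(v_1v_3v_4v_2)\big]=\operatorname{tr}(G^2\mathbb S)+\operatorname{tr}M^4 .$$

By orthogonality of the Pauli operators, $|\operatorname{tr}(G^2\mathbb S)|\le\operatorname{tr}G^2\le d^6$ and $\operatorname{tr}M^4\le(\operatorname{tr}M^2)^2\le d^6$. Thus $|\Delta|\le d^6$, and (17) is at most $15d^3$. By Jensen's inequality,

$$\mathbb E_c\,g(\sigma,c)\le\frac{2d^{3/4}}{d-1}\le3d^{-1/4}.\qquad∎$$

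*Proof of Lemma 11.* The construction of [20] computes from a Turing machine a two-player game with a rational question distribution. If the machine does not halt, the entangled value is at most $1/2$. If it halts, there is a perfect finite-dimensional strategy that is projective, consistent and commuting. Consistency means that each projector $P$ of either player satisfies $(P\otimes I)\psi=(I\otimes P)\psi$. Commutation means that the two players' projectors commute for every question pair $(x,y)$ that occurs.

Form the oracularized game. The first player receives $(x,y)$ and must give a winning answer pair. The second receives $x$ or $y$ with equal probability, is told which, and must give the corresponding component of that pair. If some question pair has no winning answer, the machine does not halt, and we use the CHSH game instead.

If the machine halts, the first player can measure the two commuting measurements jointly. Consistency then gives a perfect strategy.

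Suppose that it does not halt. Take a strategy for the oracularized game, projective without loss of generality, that fails the two tests with probabilities $\eta_1$ and $\eta_2$. Let $M_a^{xy}$ be the first player's projectors for her first component. In the original game, let her sample $y'$ given $x$ and measure $M^{xy'}$, while the second player uses his measurement for $y$.

The vector $(M_a^{xy}\psi)_a$ is at root-mean-square distance $\sqrt{2\eta_1}$ from the corresponding vector for the second player's measurement on $x$. The same holds for $y'$, so the vectors for $y$ and $y'$ are within $2\sqrt{2\eta_1}$. With $M^{xy}$ in place of $M^{xy'}$, the players would lose with probability at most $\eta_2$. The triangle inequality gives

$$\sqrt{1/2}\le\sqrt{\eta_2}+2\sqrt{2\eta_1}\le3\sqrt{\eta_1+\eta_2}.$$

Hence the oracularized game has entangled value at most $35/36$, as does CHSH.

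By [28], there are universal constants $c_1,c_2>0$ such that the $n$-fold parallel repetition of a projection game of entangled value $1-\eta$ has entangled value at most $(1-c_1\eta^{c_2})^{n/2}$. Repetition preserves projection games and perfect strategies, so we can reduce the value to $\beta^2$ in the non-halting case.

Finally, replace each question $c$ by a number of equally likely copies proportional to its probability. This makes $c$ uniform. It does not change the value, since the first player could have sampled the copy herself. ∎
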